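\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathit{err}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\ea}{\epsilon_\alpha}
\newcommand{\eg}{\epsilon_\gamma}
\newcommand{\eb}{\bar\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Sample Complexity of Strong Metric-Fair Learning\\ Has Exponent $8/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

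\begin{document}
\maketitle

\begin{abstract}
Rothblum and Yona [ICML 2018] defined probably approximately correct and fair (PACF) learning. The learned predictor must respect a similarity metric on most pairs of individuals, and be nearly as accurate as the best predictor in a class that does so. When the three tolerances of the model all equal $\epsilon$, their analysis gives a learner with $O(\epsilon^{-4})$ examples for every class of Rademacher complexity $O(1/\sqrt m)$. Their introduction states the bound $O(\epsilon^{-2})$.

We show that the optimal bound is $\widetilde\Theta(\epsilon^{-8/3})$. The lower bound holds for every learner, already for truncated linear predictors, and so it refutes the $O(\epsilon^{-2})$ statement. The upper bound is attained by an improper learner, and this is necessary: proper learners need $\Omega(\epsilon^{-4})$ examples. More generally, we determine the optimal joint dependence on the Rademacher complexity and on all three tolerances, up to logarithmic factors.
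\end{abstract}

\section{Introduction}

A predictor that is used to make decisions about people should be fair to the population it serves, most of which it has never seen. Individual fairness, proposed by Dwork {\em et al.} \cite{DHPRZ}, asks that the predictions for any two individuals differ by no more than their distance in a task-specific metric. Rothblum and Yona \cite{RY} turned this requirement into a learning problem by allowing it to fail on a small fraction of pairs. They proved that the fraction of violated pairs generalizes from a sample, so that one can learn by minimizing empirical error under an empirical fairness constraint.

How much data does the fairness requirement cost? Without it, excess error $\epsilon$ takes about $\epsilon^{-2}$ examples. The analysis of \cite{RY} squares this number, because the fairness loss is discontinuous and has to be replaced by a steep Lipschitz approximation. It is natural to suspect that the extra cost comes only from the analysis. We show that some of it can be avoided, by a different kind of learner, and that the rest is inherent.

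\subsection{This Work: Tight Bounds for Strong PACF Learning}

\paragraph{Problem setting.} A predictor $h:\X\to[0,1]$ is {\em $(\alpha,\gamma)$-fair} for a metric $d$ if two independent individuals satisfy $|h(x)-h(x')|>d(x,x')+\gamma$ with probability at most $\alpha$. A {\em strong PACF learner} for a class $\cH$ knows $d$ and receives labeled examples. It must output an $(\alpha,\gamma)$-fair predictor whose error exceeds that of the best $(\alpha-\ea,\gamma-\eg)$-fair member of $\cH$ by at most $\epsilon$. We call $\epsilon,\ea,\eg$ the {\em tolerances}. In this introduction the failure probability is a constant.

\paragraph{What was known.} For classes of Rademacher complexity $r/\sqrt m$, Theorem 4.1 of \cite{RY} gives the sample complexity
\begin{equation}\label{eq:RY}
O\left(\frac{r^2}{\epsilon^2}+\frac{r^2}{\ea^2\eg^2}\right).
\end{equation}
Theorem 1.4 of \cite{RY} summarizes this result as $O(r^2/\min\{\epsilon,\ea,\eg\}^2)$, which is stronger than what is proved there. To our knowledge, \eqref{eq:RY} has remained the best general bound, and no lower bound with an exponent above $2$ was known.

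\paragraph{The optimal bound.} Throughout the paper, let
\begin{equation}\label{eq:K}
\eb=\epsilon+\eg,\qquad K=\min\left\{\left(\frac r{\eb}\right)^{2/3},\ \frac1{\eb}\right\}.
\end{equation}
We prove that the best bound valid for all classes of Rademacher complexity $r/\sqrt m$, with $r\ge1$, is
\[
\widetilde\Theta\left(\frac{r^2}{\epsilon^2}+\frac K{\ea^2}\right).
\]
Here the tilde hides a power of $\log(r/(\epsilon\ea\eg))$. The second term is the price of fairness. It grows at most like $r^{2/3}$, and it is governed by the {\em larger} of $\epsilon$ and $\eg$.

\paragraph{Organization.} {\bf Sections \ref{sec:intro:lower} and \ref{sec:intro:upper}} outline the lower bounds and the learner, and {\bf Section \ref{sec:related}} discusses related work. Definitions and complete proofs appear in {\bf Sections \ref{sec:defs} through \ref{sec:upper}}. Open questions are in {\bf Section \ref{sec:conclusions}}.

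\subsection{Lower Bounds}\label{sec:intro:lower}

Let $\X$ be the unit ball of $\ell_2$, and let $\clip$ denote projection onto $[0,1]$. The {\em truncated linear predictors}
\[
H_r=\left\{x\mapsto\clip\left(\tfrac12+\ip wx\right):\ \|w\|\le r\right\}
\]
have Rademacher complexity at most $r/\sqrt m$. They are the piecewise-linear counterparts of logistic predictors, and $H_{1/2}$ is exactly the class $H_{\mathit{lin}}$ of \cite{RY}.

\begin{theorem}[see Theorem \ref{thm:lower}]
For $r\ge1$ and any fixed $\alpha,\gamma\in(0,1/10]$, every strong PACF learner for $H_r$ needs $\Omega(r^2/\epsilon^2+K/\ea^2)$ examples. For $r=1$ and equal tolerances, this is $\Omega(\epsilon^{-8/3})$.
\end{theorem}

Thus Theorem 1.4 of \cite{RY} does not hold as stated. The formal bound \eqref{eq:RY} is unaffected.

\paragraph{Simplified construction.} Take $r=1$ and equal tolerances. The population has one unqualified type of individual and $2n$ qualified types. Half of the qualified types are rarer than the others, by a factor of $1-\Theta(\epsilon)$. A qualified type can receive the prediction $1-\theta$ without any violation. Raising its prediction to $1$ improves accuracy, but violates its constraint with the unqualified type.

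The learner therefore faces a knapsack problem. We arrange that the budget $\alpha$ pays for the $n$ rare types, but not for $n$ arbitrary types. The learner can identify most of the rare types, which takes about $n/\epsilon^2$ examples. Otherwise it must settle for $n-1$ types and lose about $\theta/n$ in accuracy. The norm bound permits $\theta\approx n^{-1/2}$, so the second option is too inaccurate when $n$ is a small multiple of $\epsilon^{-2/3}$.

\paragraph{Proper learners.} A learner is {\em proper} if its output lies in the class, as is the case for constrained empirical risk minimization. For such learners, \eqref{eq:RY} is optimal up to a constant factor.

\begin{theorem}[see Theorem \ref{thm:proper}]
For $r\ge1/2$, every proper strong PACF learner for $H_r$ needs $\Omega(r^2/\epsilon^2+r^2/(\ea\eg)^2)$ examples when $\gamma=\eg$. With equal tolerances, it needs $\Omega(r^2\epsilon^{-4})$ examples for any fixed $\alpha,\gamma\in(0,1/10]$.
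\end{theorem}

\subsection{An Optimal Learner}\label{sec:intro:upper}

\begin{theorem}[see Theorem \ref{thm:upper} and Corollary \ref{cor:atomless}]
Every class of Rademacher complexity at most $r/\sqrt m$, with $r\geq 1$, is strongly PACF learnable from $\widetilde O(r^2/\epsilon^2+K/\ea^2)$ examples. If no single point of $\X$ has positive probability, then $\widetilde O(r^2/\epsilon^2+1/\ea^2)$ examples suffice.
\end{theorem}

The second statement identifies the source of the exponent $8/3$. Individuals with identical features must receive identical predictions, so the fairness budget can only be spent in whole units.

\paragraph{Algorithm overview.} We first find an accurate predictor that is fair on the sample. The sample is too small for its fairness to generalize. What does generalize is the existence of a fair predictor {\em nearby}, and we construct one.

To do so, we gradually replace the training sample by fresh individuals. Each newcomer receives the value that minimizes a weighted sum of two costs: its violations against the current pool, and its distance from the original prediction. Although the fairness loss is discontinuous, the {\em minimum} of this sum is a Lipschitz function of the original prediction. It therefore converges uniformly at the usual rate, and the newcomers do about as well as the individuals they replace.

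This process produces a random value for each point, which must be rounded to a single predictor. Rounding is dangerous at heavy points. We freeze about $K$ of them and let the other points move by at most about $\theta=K\eb$. Describing these restrictions takes about $K+r^2/\theta^2$ bits, and balancing the two terms gives $K=(r/\eb)^{2/3}$.

\subsection{Further Related Work}\label{sec:related}

Bechavod, Jung and Wu \cite{BJW} obtain PACF guarantees from an auditor's feedback, at rates slower than \eqref{eq:RY}. Hopkins {\em et al.} \cite{HKLM} reduce agnostic PACF learning to its realizable version. Kim, Reingold and Rothblum \cite{KRR} prove lower bounds on the number of observed distances when the metric is unknown. In our setting the metric is known, and only examples are counted. Post-processing for individual fairness is studied in \cite{PMSY}, and local repair of Lipschitz functions in \cite{LLRV}.

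For group fairness, Woodworth {\em et al.} \cite{WGOS} and Cotter {\em et al.} \cite{CGJ} use a second sample and a randomized classifier to make the generalization of constraints independent of the class. Our learner follows that plan for a pairwise, discontinuous constraint. Our lower bound shows that here the dependence on the class cannot be removed entirely. The role of heavy points in derandomizing a classifier was observed by Cotter, Gupta and Narasimhan \cite{CGN}.

Our repair step is related to sampling methods for dense constraint satisfaction \cite{GGR,AFKK}, and especially to the hybrid analysis of the greedy algorithm by Mathieu and Schudy \cite{MS}. We choose the weights of the two costs by Blackwell's approachability rule \cite{Bla}. We also use Maurey's sampling argument \cite{Pis} and Assouad's method (see \cite{Tsy}).

\section{Definitions and Tools}\label{sec:defs}

\subsection{Strong PACF Learning}

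The domain $\X$ is a standard Borel space, such as a finite set or the unit ball of $\ell_2$, and we make the customary measurability assumptions. For a metric $d:\X^2\to[0,1]$ and a distribution $\D$ on $\X\times\{\pm1\}$, let
\[
\err_\D(h)=\E\left|h(x)-\tfrac{1+y}2\right|,\qquad
\cL_{\D,\gamma}(h)=\Pr_{x,x'\sim\D}\big[\,|h(x)-h(x')|>d(x,x')+\gamma\,\big].
\]
(Using $\E|h(x)-y|$ changes the error by a term that does not depend on $h$.) A sample in the subscript stands for its empirical distribution. In particular, $\cL_{S,\gamma}$ averages over all ordered pairs in $S$. The tolerances always lie in $(0,1/2]$, with $\ea\le\alpha$ and $\eg\le\gamma$.

\begin{definition}[\cite{RY}]
A {\em strong PACF learner} for $\cH$ receives $d,\alpha,\gamma$, the tolerances, a confidence parameter $\delta$, and i.i.d.\ examples from $\D$. For every $d$ and $\D$, with probability at least $1-\delta$, it outputs $h:\X\to[0,1]$ such that
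\[
\cL_{\D,\gamma}(h)\le\alpha,\qquad
\err_\D(h)\le\epsilon+\inf\{\err_\D(g):g\in\cH,\ \cL_{\D,\gamma-\eg}(g)\le\alpha-\ea\}.
\]
We call the predictors $g$ in this infimum {\em benchmarks}.
\end{definition}

\subsection{Generalization}

The Rademacher complexity of $\cH$ is $R_m(\cH)=\E\sup_{h\in\cH}\frac1m\sum_{i\le m}\sigma_ih(x_i)$, for i.i.d.\ points $x_i$ and independent uniform signs $\sigma_i$. We say that $\cH$ has {\em complexity $r$} if $R_m(\cH)\le r/\sqrt m$ for every $m$ and every distribution. By the contraction inequality, $H_r$ has complexity $r$. We write $\cN(\Psi,\eta)$ for the least size of an $\eta$-cover of $\Psi$ in the supremum norm.

\begin{fact}[see \cite{BM,SST}]\label{fact:uc}
Let $\Psi$ be a class of $[0,1]$-valued functions. With probability at least $1-\delta$ over $S\sim\D^m$, every $\psi\in\Psi$ satisfies $|\E_\D\psi-\E_S\psi|\le2R_m(\Psi)+\sqrt{\ln(2/\delta)/(2m)}$. Moreover, for every $\eta_0\in(0,1]$,
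\[
R_m(\Psi)\le4\eta_0+\frac{12}{\sqrt m}\int_{\eta_0}^1\sqrt{\ln\cN(\Psi,\eta)}\,d\eta.
\]
\end{fact}

\begin{lemma}\label{lem:cover}
If $\cH$ has complexity $r\ge1$, then its restriction to any set of at most $N$ points, $N\ge2$, satisfies $\ln\cN(\cH,\eta)=O(r^2\eta^{-2}\ln^2(N/\eta))$ for $\eta\in(0,1]$.
\end{lemma}

\begin{proof}
Alon {\em et al.} \cite{ABCH} prove the bound $O((1+s)\ln^2(N/\eta))$, where $s$ is the fat-shattering dimension at margin $\eta/4$. Draw $s$ points uniformly from a shattered set of size $s$. Each element is drawn exactly once with probability at least $1/e$, so $R_s(\cH)\ge\eta/(4e)$. Hence $s\le(4er/\eta)^2$.
\end{proof}

For a single predictor $h$, $\gamma\ge0$ and $S\sim\D^m$, McDiarmid's inequality gives
\begin{equation}\label{eq:single}
\Pr\big[\,|\cL_{S,\gamma}(h)-\cL_{\D,\gamma}(h)|>t+1/m\,\big]\le2e^{-mt^2/2}.
\end{equation}

\section{Lower Bounds for PACF Learning}\label{sec:lower}

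In this section $\delta=1/4$ and $\alpha\in(0,1/10]$ is fixed. We allow any $\gamma\in[\eg,1/10]$, and write $\gamma'=\gamma-\eg$. The tolerances are at most a small constant. This constant and the constants in $\Omega(\cdot)$ depend only on $\alpha$. Vectors denoted by $e$ with distinct subscripts are orthonormal.

\subsection{Guessing Hidden Signs}

Distributions $\D_\sigma$, indexed by $\sigma\in\{\pm1\}^n$, form an {\em $(n,\tau)$-family} if there are $q\le1$ and disjoint sets $E_{j,b}$ of labeled examples, for $j\in[n]$ and $b\in\{\pm1\}$, such that
\begin{equation}\label{eq:mass}
\D_\sigma(E_{j,b})=\frac q{2n}(1-\tau b\sigma_j).
\end{equation}
We also require that the conditional distributions on each $E_{j,b}$, and outside their union, do not depend on $\sigma$.

\begin{lemma}\label{lem:assouad}
Let $\tau\le1/2$. Suppose that, given $m$ examples from any member $\D_\sigma$ of an $(n,\tau)$-family, an algorithm outputs $a\in[-1,1]^n$ that satisfies $\ip a\sigma\ge n/2$ with probability at least $3/4$. Then $m\ge n/(128\tau^2)$.
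\end{lemma}

\begin{proof}
If $\sigma$ and $\sigma'$ differ in one coordinate, the KL divergence between $\D_\sigma$ and $\D_{\sigma'}$ is $\frac{q\tau}n\ln\frac{1+\tau}{1-\tau}\le4\tau^2/n$. By Pinsker's inequality, the two samples have statistical distance at most $\sqrt{2m\tau^2/n}$. For uniform $\sigma$, this bounds $\E[a_j\sigma_j]$ for every $j$. On the other hand, $\E\ip a\sigma/n\ge\frac34\cdot\frac12-\frac14=\frac18$.
\end{proof}

The usual lower bound for agnostic learning is a first consequence.

\begin{claim}\label{cl:agnostic}
For $r\ge1/2$, every strong PACF learner for $H_r$ needs $\Omega(r^2/\epsilon^2)$ examples.
\end{claim}

\begin{proof}
Put distinct points at distance $1$, so that every predictor is fair. Let $n=\lfloor4r^2\rfloor$ and $\tau=4\epsilon$, and give the example $(e_j,y)$ probability $(1+\tau y\sigma_j)/(2n)$. With $a_j=2h(e_j)-1$, the error of $h$ is $\frac12-\frac\tau{2n}\ip a\sigma$. The vector $w=\frac12\sum_j\sigma_je_j$ has norm at most $r$ and achieves $a=\sigma$. A successful learner therefore has $\ip a\sigma\ge n/2$, and Lemma \ref{lem:assouad} applies.
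\end{proof}

In the next two constructions, $E_{j,b}$ consists of the examples at one point $x_{j,b}$, which we call a {\em type}. Let $T^*=\{x_{j,\sigma_j}:j\in[n]\}$ be the set of rare types, so $\D_\sigma(T^*)=q(1-\tau)/2$. For a set $T$ of types, define $a(T)\in\{-1,0,1\}^n$ by $a(T)_j=\sum_{b:\,x_{j,b}\in T}b$. Summing \eqref{eq:mass} gives
\begin{equation}\label{eq:knapsack}
\D_\sigma(T)-\D_\sigma(T^*)=\frac q2\left(\frac{|T|-n}n+\tau\Big(1-\frac{\ip{a(T)}\sigma}n\Big)\right).
\end{equation}

\subsection{Arbitrary Learners}

\begin{theorem}\label{thm:lower}
For $r\ge1$, every strong PACF learner for $H_r$ needs $\Omega(r^2/\epsilon^2+K/\ea^2)$ examples.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
If $K>1/\ea$, then $K/\ea^2\le K^3\le r^2/\epsilon^2$ and Claim \ref{cl:agnostic} suffices. So assume $K\le1/\ea$, and set
\[
n=\left\lfloor\frac{\alpha K}{17}\right\rfloor,\qquad
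\tau=\frac{4\ea}\alpha,\qquad
\theta=\frac14\min\left\{1,\frac r{\sqrt n}\right\}.
\]
Since $K\ge\eb^{-2/3}$ and the tolerances are small, $n\ge1$. We have
\begin{equation}\label{eq:params}
\tau\le\frac1{4n},\qquad \frac{\eb}\theta<\frac\alpha{4n}.
\end{equation}
The first inequality follows from $K\le1/\ea$. The second follows from $n\eb\le\alpha/17$ and $n^{3/2}\eb\le\alpha r/17$, which hold by \eqref{eq:K}. Choose $q\le1/2$ with
\[
q(1-q)(1-\tau)=\alpha-\ea.
\]
Such a $q$ exists, and $q\ge\alpha$, because $(\alpha-\ea)/(1-\tau)\in[\alpha,1/4]$.

\paragraph{Distribution and metric.} The types are $x_{j,b}=(e_0+e_{j,b})/\sqrt2$. They have label $+1$ and the masses in \eqref{eq:mass}. The point $z=-e_0$ has label $-1$ and mass $1-q$. Let $d(z,x_{j,b})=1-\theta-\gamma'$, and put all other distinct points at distance $1$. All nonzero distances lie in $[1/2,1]$, so $d$ is a metric. It does not depend on $\sigma$.

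\paragraph{The benchmark.} Let $w=e_0/\sqrt2-\sqrt2\,\theta\sum_je_{j,-\sigma_j}$. Then $\|w\|^2=\frac12+2n\theta^2\le r^2$. The corresponding predictor $g\in H_r$ equals $0$ at $z$, equals $1$ on $T^*$, and equals $1-\theta$ on the other types. At slack $\gamma'$, its only violated pairs in the support are those between $z$ and $T^*$. Hence
\[
\cL_{\D_\sigma,\gamma'}(g)=2(1-q)\D_\sigma(T^*)=\alpha-\ea,\qquad
\err_{\D_\sigma}(g)=\theta\big(q-\D_\sigma(T^*)\big).
\]

\paragraph{Accuracy forces $n$ violations.} Let $h$ be a successful output, and let $T$ be the set of types $x$ with $|h(x)-h(z)|>d(x,z)+\gamma$. Each type $x\notin T$ has $1-h(x)\ge\theta-\eg-h(z)$. Since $1-q\ge q$,
\[
\err_{\D_\sigma}(h)\ge(1-q)h(z)+\big(q-\D_\sigma(T)\big)\big(\theta-\eg-h(z)\big)
\ge\theta\big(q-\D_\sigma(T)\big)-\eg.
\]
Comparing with $g$ and using \eqref{eq:params}, we get
\[
\D_\sigma(T)-\D_\sigma(T^*)\ge-\frac{\eb}\theta>-\frac q{4n}.
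\]
If $|T|\le n-1$, then by \eqref{eq:knapsack} the left side is at most $\frac q2(-\frac1n+2\tau)\le-\frac q{4n}$. Therefore $|T|\ge n$.

\paragraph{Fairness reveals the signs.} Fairness of $h$ gives $2(1-q)\D_\sigma(T)\le\alpha$, so $\D_\sigma(T)-\D_\sigma(T^*)\le\ea$. Since $|T|\ge n$ and $q\tau/2\ge2\ea$, Equation \eqref{eq:knapsack} yields $\ip{a(T)}\sigma\ge n/2$. The set $T$ is computed from $h$ without knowing $\sigma$. By Lemma \ref{lem:assouad}, the learner uses at least $n/(128\tau^2)=\Omega(K/\ea^2)$ examples. Claim \ref{cl:agnostic} supplies the other term.
\end{proof}

\subsection{Proper Learners}

\begin{theorem}\label{thm:proper}
For $r\ge1/2$, every proper strong PACF learner for $H_r$ needs
\[
\Omega\left(\frac{r^2}{\epsilon^2}+\frac{r^2}{\ea^2(\eg+\gamma\epsilon)^2}\right)\quad\text{examples.}
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:proper}]
By Claim \ref{cl:agnostic}, it remains to prove the second term. Set
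\[
\eta=33(\eg+\gamma\epsilon),\quad s=2\eta+\gamma',\quad
n=\left\lfloor\frac{r^2}{8\eta^2}\right\rfloor,\quad
\tau=\frac{2\ea}\alpha,\quad q=\frac{4(\alpha-\ea)}{1-\tau}.
\]
We may assume $\eta\le1/20$, $\epsilon\le1/64$ and $\tau\le1/5$. Then $s\le1/5$, $n\ge1$ and $4\alpha\le q\le1/2$.

The types are $x_{j,b}=4se_0+be_j/2$, with the masses in \eqref{eq:mass}. They lie in the unit ball. The origin has mass $1/4$. All these points have uniformly random labels. The remaining mass, which is at least $1/4$, is on $e_0$ with label $+1$. Each type is at distance $\eta$ from the origin and $2\eta$ from the other types. All other distinct points are at distance $1$. This defines a metric.

The vector $w^*=e_0/4+2\eta\sum_j\sigma_je_j$ has squared norm at most $\frac1{16}+\frac{r^2}2\le r^2$. Its predictor equals $\frac12$ at the origin, $\frac34$ at $e_0$, and $\frac12+s+\eta b\sigma_j$ at $x_{j,b}$. At slack $\gamma'$, it violates only the pairs between the origin and $T^*$. Its fairness loss is $\D_\sigma(T^*)/2=\alpha-\ea$, so it is a benchmark.

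Let $h\in H_r$ be a successful output, with vector $w$. The error depends only on $h(e_0)$, so $h(e_0)\ge\frac34-4\epsilon$, and thus $\ip w{e_0}\ge\frac14-4\epsilon$. For each $j$,
\[
\max_b\ip w{x_{j,b}}\ge s(1-16\epsilon)\ge2\eta+\gamma-\eg-\eta/2-16\gamma\epsilon>\eta+\gamma.
\]
Since $h(0)=\frac12$ and $\eta+\gamma<\frac12$, one of $x_{j,1},x_{j,-1}$ forms a violated pair with the origin. So the set $T$ of types that do so has $|T|\ge n$. Fairness gives $\D_\sigma(T)-\D_\sigma(T^*)\le2\ea$, while $q\tau/2\ge4\ea$. By \eqref{eq:knapsack}, $\ip{a(T)}\sigma\ge n/2$, and Lemma \ref{lem:assouad} completes the proof.
\end{proof}

\section{Sample-Optimal PACF Learning}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Every class $\cH$ of complexity $r\ge1$ has a strong PACF learner with sample complexity
\[
O\left(\Big(\frac{r^2}{\epsilon^2}+\frac K{\ea^2}\Big)\cdot\log^4\Big(\frac r{\epsilon\ea\eg}\Big)\cdot\log\frac2\delta\right).
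\]
\end{theorem}

We describe a procedure that outputs a short list of predictors, and analyze it first for distributions with polynomially large support. We then remove this restriction and select a predictor from the list.

\subsection{The Procedure}

\paragraph{Parameters.} Let $\zeta=\ea/16$, $\xi=\epsilon/16$ and $\theta=K\eb$. By \eqref{eq:K}, we have $K\ge1$ and $\theta\le1$, and if $\theta<1$ then $r^2/\theta^2=K$. For a large absolute constant $C$, choose integers $m,N$ with
\[
\Lambda=\ln N,\qquad m=\left\lceil C\Lambda^4\Big(\frac{r^2}{\epsilon^2}+\frac K{\ea^2}\Big)\right\rceil,\qquad N\ge\max\{1000m^2,\ 8/\eg\}.
\]
We take the least such $N$, for which $\Lambda=O(\log(r/(\epsilon\ea\eg)))$. Set
\[
\beta=4\sqrt{\Lambda/m},\qquad k=\lceil96K\Lambda\rceil,\qquad
\kappa=\lfloor N\eg/4\rfloor/N,\qquad V=\{0,\tfrac1N,\tfrac2N,\dots,1\}.
\]
Then $\beta\le\min\{\zeta,\xi/(3\Lambda)\}$, $\ \eg/8\le\kappa\le\eg/4$, and $1/N\le\min\{\zeta,\xi,\eg/8\}$.

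\paragraph{Notation.} For $z=(x,v)$ and $z'=(x',v')$ in $\X\times V$, let $W(z,z')$ be $1$ if $|v-v'|>d(x,x')+\gamma$, and $0$ otherwise. For a finitely supported signed measure $\mu$ on $\X\times V$, write
\[
\mu[F]=\sum_z\mu(z)F(z),\qquad W\mu(z)=\mu[W(z,\cdot)],\qquad Q(\mu)=\mu[W\mu].
\]
If $\mu$ is the distribution of $(x,h(x))$, then $Q(\mu)$ is the fairness loss of $h$. We write $\mathbf 1_z$ for the unit mass at $z$. Finally, we order $\X$ by a fixed Borel injection into $\mathbb R$.

\paragraph{Steps.} The procedure uses three independent samples of size $m$.
\begin{enumerate}
\item {\bf Survey.} From a labeled sample $S_0$, compute $\hat\omega(x)$, the sum of the labels observed at $x$ divided by $m$. Let $B=\{x:|\hat\omega(x)|\ge2\beta\}$, listed by decreasing $|\hat\omega|$, with ties broken by the order on $\X$. Partition $\X$ into {\em cells}: a singleton for each point of $S_0$, and the open intervals into which these points divide the rest of $\X$.

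\item {\bf Fit.} On a second labeled sample $S$, choose $g\in\cH$ that minimizes $\err_S$, up to an additive $\xi$, subject to $\cL_{S,\gamma-\eg}(g)\le\alpha-14\zeta$. If no $g$ is feasible, return the empty list.

\item {\bf Push and freeze.} Define $f=f_g:\X\to V$ as follows. Round $g$ down to $V$. Then, at each $x\in B$, add $\kappa\cdot\mathrm{sign}(\hat\omega(x))$ and clip to $[0,1]$. Call $x\in B$ {\em saturated} if $f(x)$ is the endpoint towards which it was pushed. Let $A=A_g$ be the shortest prefix of $B$ that contains $k$ unsaturated points, or all of $B$ if there is no such prefix. The {\em allowed values} at $x$ are
\[
V_g(x)=\begin{cases}\{f(x)\}&x\in A,\\ \{v\in V:|v-f(x)|\le2\theta\}&x\notin A.\end{cases}
\]
Let $\hat\mu=\hat\mu_g$ be the distribution of $(x,f(x))$ for $x$ uniform in $S$.

\item {\bf Repair.} Set $\mu_0=\hat\mu$ and $\rho_0=(0,0)$. For $t=1,\dots,m$, let $F_t=W\mu_{t-1}$, and let $(\lambda_1,\lambda_2)=\rho_{t-1}^+$ be the coordinatewise positive part of $\rho_{t-1}$. For every $x\in\X$, let $h_t(x)$ be the least $v\in V_g(x)$ that minimizes
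\[
\lambda_1F_t(x,v)+\lambda_2|v-f(x)|.
\]
Draw a fresh point $x_t$, and set $z_t=(x_t,h_t(x_t))$ and
\begin{gather*}
u_t=\big(F_t(z_t)-\hat\mu[F_t]-\zeta,\ \ |h_t(x_t)-f(x_t)|-\xi\big),\\
\rho_t=\rho_{t-1}+u_t,\qquad \mu_t=\mu_{t-1}+(\mathbf 1_{z_t}-\hat\mu)/m.
\end{gather*}

\item {\bf Round.} For each cell $I$, independently choose a uniform index $t(I)\in[m]$, and let $h=h_{t(I)}$ on $I$. Return $\lceil5/\zeta\rceil$ independent predictors $h$ generated in this way.
\end{enumerate}

\subsection{Analysis for Finite Support}

\begin{proposition}\label{prop:finite}
Suppose that $\D$ is supported on at most $N$ examples, and that $g^*\in\cH$ satisfies $\cL_{\D,\gamma-\eg}(g^*)\le\alpha-15\zeta$. With probability at least $0.9$, the list contains a predictor $h$ with
\[
\cL_{\D,\gamma}(h)\le\alpha-6\zeta,\qquad\err_\D(h)\le\err_\D(g^*)+11\xi.
\]
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:finite}]
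Restrict all functions to the support $X\subseteq\X$ of the marginal of $\D$, and let $Z=X\times V$. Thus $|Z|\le N(N+1)$. Put $\omega(x)=\D(x,+1)-\D(x,-1)$. For any two predictors,
\begin{equation}\label{eq:linear}
\err_\D(h)-\err_\D(h')=-\sum_x\omega(x)\big(h(x)-h'(x)\big).
\end{equation}

With probability at least $0.99$ over $S_0$, we have $|\hat\omega(x)-\omega(x)|\le\beta$ for all $x$, and every interval cell has mass at most $\beta$. The first statement follows from Hoeffding's inequality and a union bound over $X$. For the second, there are at most $N^2$ runs of consecutive points in $X$, and a run of mass above $\beta$ is missed with probability at most $e^{-\beta m}\le N^{-4}$. Fix such an $S_0$. For $x\in B$, the signs of $\omega(x)$ and $\hat\omega(x)$ agree, and
\begin{equation}\label{eq:weights}
\tfrac12|\hat\omega(x)|\le|\omega(x)|\le\tfrac32|\hat\omega(x)|.
\end{equation}

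With probability at least $0.99$ over $S$, the predictor $g^*$ is feasible in Step 2 and all empirical errors in $\cH$ are within $\xi$ of the true errors. This follows from \eqref{eq:single}, Fact \ref{fact:uc} and contraction. In that case $\err_\D(g)\le\err_\D(g^*)+3\xi$.

Let $P\le1$ be the sum of $|\omega(x)|$ over the unsaturated points of $A$. By \eqref{eq:linear}, no push in Step 3 increases the error, and each unsaturated point moves by exactly $\kappa$. Also $|f-g|\le\kappa+1/N\le\eg/2$ everywhere. Therefore
\begin{equation}\label{eq:start}
\err_\D(f)\le\err_\D(g^*)+4\xi-\kappa P,\qquad
Q(\hat\mu)=\cL_{S,\gamma}(f)\le\alpha-14\zeta.
\end{equation}

The next claim is the generalization bound on which the learner rests. Let $\F$ be the set of functions $W\mu$, where $\mu$ ranges over the probability measures on $Z$.

\begin{claim}\label{cl:transfer}
With probability at least $0.99$ over $S$, simultaneously for all $g\in\cH$, $F\in\F$ and $\lambda_1,\lambda_2\ge0$,
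\[
\E_{x\sim\D}\min_{v\in V_g(x)}\big\{\lambda_1F(x,v)+\lambda_2|v-f_g(x)|\big\}
\le\lambda_1\big(\hat\mu_g[F]+\zeta\big)+\lambda_2\xi.
\]
\end{claim}

\begin{proof}[Proof of Claim \ref{cl:transfer}]
Taking $v=f_g(x)$ shows that the left side is at most $\lambda_1$. So we may assume $\lambda_1=1$ and $\lambda_2\le1/\xi$. It suffices to prove the inequality with $\zeta/2$ in place of $\zeta$ when $\lambda_2=\lambda$ is a multiple of $\zeta$ in $[0,1/\xi+\zeta]$. Indeed, rounding $\lambda_2$ up to such a value cannot decrease the left side, and adds at most $\zeta\xi\le\zeta/2$ to the right side.

{\em Covers.} Let $\cH'=\{f_g:g\in\cH\}$, which depends on $S_0$ but not on $S$. For any predictors $g,g'$ we have $\|f_g-f_{g'}\|_\infty\le\|g-g'\|_\infty+1/N$. By Lemma \ref{lem:cover},
\begin{equation}\label{eq:coverH}
\ln\cN(\cH',\eta)=O(r^2\Lambda^2/\eta^2)\qquad\text{for }\eta\ge2/N.
\end{equation}
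To cover $\F$, replace $\mu$ by the empirical measure of $s=\lceil\ln(2|Z|)/\eta^2\rceil$ draws from it. By Hoeffding's inequality, with positive probability this changes $W\mu$ by at most $\eta$ on all of $Z$. There are at most $|Z|^s$ such measures, so
\begin{equation}\label{eq:coverF}
\ln\cN(\F,\eta)=O(\Lambda^2/\eta^2).
\end{equation}

{\em Templates.} We construct a family $\mathcal U$ of set-valued maps, independent of $S$, such that every $g\in\cH$ has some $U\in\mathcal U$ with
\begin{equation}\label{eq:template}
f_g(x)\in U(x)\subseteq V_g(x)\qquad\text{for all }x\in X.
\end{equation}
The pair $(A_g,f_g|_{A_g})$ is determined by the length of the prefix $A_g$ and by its unsaturated points together with their values. So it has at most $(N+1)(|Z|+1)^k$ possibilities. Next, fix a $\theta$-cover of $\cH'$. If $\theta=1$, one function suffices. Otherwise, by \eqref{eq:coverH}, there is a cover whose size has logarithm $O(r^2\Lambda^2/\theta^2)=O(K\Lambda^2)$.

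Given $g$, choose $f'$ in this cover with $\|f'-f_g\|_\infty\le\theta$. Put $U(x)=\{f_g(x)\}$ on $A_g$, and $U(x)=\{v\in V:|v-f'(x)|\le\theta\}$ elsewhere. Then \eqref{eq:template} holds, and $\ln|\mathcal U|=O(K\Lambda^2)$.

{\em Uniform convergence.} Fix $U$ and $\lambda$. Let $\Psi$ consist of the functions
\[
\psi_{F,f}(x)=\min_{v\in U(x)}\{F(x,v)+\lambda|v-f(x)|\},
\]
where $F\in\F$, and $f\in\cH'$ satisfies $f(x)\in U(x)$ for all $x$. This last condition gives
\begin{equation}\label{eq:range}
0\le\psi_{F,f}(x)\le F(x,f(x))\le1.
\end{equation}
For arbitrary $F,F',f,f'$ we have $\|\psi_{F,f}-\psi_{F',f'}\|_\infty\le\|F-F'\|_\infty+\lambda\|f-f'\|_\infty$. Let $\eta_0=(1+\lambda r)/\sqrt m\le1$. For $\eta\ge\eta_0$, apply \eqref{eq:coverF} at scale $\eta/2$. If $\lambda>0$, also apply \eqref{eq:coverH} at scale $\eta/(2\lambda)\ge2/N$. This gives
\[
\ln\cN(\Psi,\eta)=O\big(\Lambda^2(1+\lambda r)^2/\eta^2\big).
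\]
By Fact \ref{fact:uc}, $R_m(\Psi)=O(\Lambda^2(1+\lambda r)/\sqrt m)$. Now use the first part of that fact, with a union bound over $U$ and $\lambda$. With probability at least $0.99$, all the functions $\psi$ satisfy
\[
\E_\D\psi-\E_S\psi\le O\left(\frac{\Lambda^2(1+\lambda r)+\Lambda\sqrt K}{\sqrt m}\right)\le\frac\zeta2+\lambda\xi,
\]
provided that $C$ is large enough.

Finally, given $g$, choose $U$ as in \eqref{eq:template}. Since $U(x)\subseteq V_g(x)$, the left side of the claim is at most $\E_\D\psi_{F,f_g}$. By \eqref{eq:range}, $\E_S\psi_{F,f_g}\le\hat\mu_g[F]$. The claim follows.
\end{proof}

Fix a sample $S$ for which \eqref{eq:start} and Claim \ref{cl:transfer} hold. After Step 4, let $\bar\mu$ be the distribution of $(x,h_t(x))$, for independent $x\sim\D$ and uniform $t\in[m]$. Write $\Delta(x,v)=|v-f(x)|$.

\begin{claim}\label{cl:repair}
With probability at least $0.98$ over Step 4, $\ Q(\bar\mu)\le Q(\hat\mu)+5\zeta$ and $\bar\mu[\Delta]\le3\xi$.
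\end{claim}

\begin{proof}[Proof of Claim \ref{cl:repair}]
Each $\mu_t=(1-t/m)\hat\mu+\frac1m\sum_{i\le t}\mathbf 1_{z_i}$ is a probability measure on $Z$, so $F_t\in\F$. Claim \ref{cl:transfer} then says that $\ip{\rho_{t-1}^+}{u_t}$ has nonpositive expectation given the past. Moreover,
\[
\|\rho_t^+\|^2\le\|\rho_{t-1}^++u_t\|^2\le\|\rho_{t-1}^+\|^2+2\ip{\rho_{t-1}^+}{u_t}+5.
\]
Hence $\E\|\rho_m^+\|^2\le5m$. With probability at least $0.99$, both coordinates $\rho_{m,1},\rho_{m,2}$ of $\rho_m$ are at most $\sqrt{500m}$. Since $W$ is symmetric and takes values in $[0,1]$,
\[
Q(\mu_t)-Q(\mu_{t-1})\le\frac2m\big(F_t(z_t)-\hat\mu[F_t]\big)+\frac2{m^2}.
\]
Summing over $t$ and using the definition of $u_t$, we get
\[
Q(\mu_m)\le Q(\hat\mu)+2\zeta+\frac{2\rho_{m,1}+2}m\le Q(\hat\mu)+3\zeta,\qquad
\mu_m[\Delta]=\xi+\frac{\rho_{m,2}}m\le2\xi.
\]

It remains to pass from $\mu_m$ to $\bar\mu$. The predictor $h_t$ is chosen before $x_t$ is drawn. So for any fixed $\varphi:Z\to[0,1]$, the difference $\mu_m[\varphi]-\bar\mu[\varphi]$ is an average of $m$ martingale differences in $[-1,1]$. Apply Azuma's inequality to $\Delta$ and to the $|Z|$ functions $W(z,\cdot)$. With probability at least $0.99$, all these differences have absolute value $O(\sqrt{\Lambda/m})\le\min\{\zeta,\xi\}$. Then $\bar\mu[\Delta]\le3\xi$ and
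\[
Q(\bar\mu)-Q(\mu_m)=(\bar\mu+\mu_m)[W\bar\mu-W\mu_m]\le2\zeta.\qedhere
\]
\end{proof}

Fix an outcome of Step 4 that satisfies Claim \ref{cl:repair}.

\begin{claim}\label{cl:round}
With probability at least $\zeta$, one predictor $h$ drawn in Step 5 satisfies both
\[
\cL_{\D,\gamma}(h)\le Q(\bar\mu)+3\zeta\qquad\text{and}\qquad\err_\D(h)\le\err_\D(f)+7\xi+\kappa P.
\]
\end{claim}

\begin{proof}[Proof of Claim \ref{cl:round}]
Points in different cells receive independent indices, and a point never forms a violated pair with itself. Two random points lie in the same interval cell with probability at most $\beta\le\zeta$. Hence $\E\cL_{\D,\gamma}(h)\le Q(\bar\mu)+\zeta$. By Markov's inequality, any random variable $L\in[0,1]$ satisfies $\Pr[L\le\E L+2\zeta]\ge2\zeta$. So the first inequality holds with probability at least $2\zeta$.

By \eqref{eq:linear}, $\err_\D(h)-\err_\D(f)$ is at most
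\[
Y=\sum_IY_I,\qquad\text{where}\quad Y_I=\sum_{x\in I}|\omega(x)|\,|h(x)-f(x)|.
\]
The $Y_I$ are independent and nonnegative, and $\E Y\le\bar\mu[\Delta]\le3\xi$. We check that each is at most $M=(\xi+\kappa P)/\Lambda$.
\begin{itemize}
\item For an interval cell, or a singleton outside $B$, we have $Y_I\le3\beta\le M$.
\item For a singleton in $A$, we have $Y_I=0$.
\item For a singleton $x\in B\setminus A$, the set $A$ contains $k$ unsaturated points that precede $x$ in $B$. By \eqref{eq:weights}, each such point $x'$ has $|\omega(x')|\ge|\omega(x)|/3$. Thus $|\omega(x)|\le3P/k$, and $Y_I\le6\theta P/k\le\eb P/(16\Lambda)\le M$.
\end{itemize}
Since $e^s\le1+2s$ on $[0,1]$, we get $\E e^{Y/M}\le e^{2\E Y/M}$. Therefore $\Pr[Y>6\xi+M\Lambda]\le e^{-\Lambda}\le\zeta$. So the second inequality fails with probability at most $\zeta$.
\end{proof}

With probability at least $1-e^{-5}$, some predictor in the list satisfies Claim \ref{cl:round}. Combining this with \eqref{eq:start} and Claim \ref{cl:repair} gives the two bounds in the proposition. In particular, the term $\kappa P$ lost in rounding cancels the term gained in Step 3. The failure probabilities sum to less than $0.1$.
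\end{proof}

\subsection{General Distributions}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\D$ be arbitrary. Suppose that a benchmark exists, and fix one, $g^*$, whose error is within $\xi$ of the infimum. We first show that, with probability at least $1/2$, the list contains a predictor $h$ with
\begin{equation}\label{eq:good}
\cL_{\D,\gamma}(h)\le\alpha-5\zeta,\qquad\err_\D(h)\le\err_\D(g^*)+13\xi.
\end{equation}

For the analysis only, draw a pool of $N$ examples from $\D$, and let $\D'$ be its empirical distribution. Run the procedure on $\D'$ by choosing $3m$ independent uniform indices into the pool. Let $G$ be the event that the indices are distinct. Since $N\ge1000m^2$, we have $\Pr[G]\ge0.99$.

Conditioned on any choice of distinct indices, the input of the procedure is distributed as $\D^{3m}$. The other $N-3m$ examples in the pool are then i.i.d.\ and independent of the list. Omitting $3m$ examples changes the empirical losses by $O(m/N)$. So by \eqref{eq:single}, Hoeffding's inequality and a union bound, the following holds with conditional probability at least $0.99$. For $g^*$ at slack $\gamma-\eg$, and for every listed predictor at slack $\gamma$, the fairness losses under $\D$ and $\D'$ differ by at most $\zeta$, and the errors differ by at most $\xi$.

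On this event $\cL_{\D',\gamma-\eg}(g^*)\le\alpha-15\zeta$. For every pool that satisfies this inequality, the conclusion of Proposition \ref{prop:finite} fails with probability at most $0.1$. Hence, with probability at least $0.88$, the event $G$ occurs and some listed predictor satisfies \eqref{eq:good}. Conditioning on $G$ proves the assertion for a run on $\D$ itself.

The learner repeats the procedure $\lceil\log_2(2/\delta)\rceil$ times and merges the lists. With $O(m\log(2/\delta))$ fresh examples, it estimates the fairness loss of every candidate to within $\zeta$ and its error to within $\xi$, except with probability $\delta/2$. Among the candidates with estimated fairness loss at most $\alpha-\zeta$, it outputs one of least estimated error. If there is none, it outputs a constant predictor.

When the estimates are accurate, the output is $(\alpha,\gamma)$-fair, whether or not a benchmark exists. If a benchmark exists, then except with a further probability $\delta/2$ some candidate satisfies \eqref{eq:good}, and it passes the test. The output then has error at most $\err_\D(g^*)+15\xi$, which is within $\epsilon$ of the infimum.
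\end{proof}

\begin{corollary}\label{cor:atomless}
For distributions whose marginal on $\X$ has no atoms, Theorem \ref{thm:upper} holds with $K$ replaced by $1$.
\end{corollary}

\begin{proof}
Run the learner with $K=1$ and $\theta=1$. The points of the pool are almost surely distinct, so under $\D'$ we have $|\omega(x)|\le1/N<\beta$. For the samples $S_0$ fixed in the analysis, $B$ is therefore empty. Claim \ref{cl:transfer} then needs only one template, and only the first case in Claim \ref{cl:round} occurs. The rest of the proof is unchanged.
\end{proof}

\section{Conclusions and Future Directions}\label{sec:conclusions}

As a bound in terms of Rademacher complexity, the $\epsilon^{-4}$ rate of \cite{RY} is optimal for proper learners. Improper learners can lower the exponent to $8/3$ and no further. Several questions remain open.

\paragraph{Particular classes.} Theorem \ref{thm:lower} uses benchmarks that take the values $0$ and $1$ on much of the population, which leaves an improper learner no cheap way to gain accuracy. For the untruncated class $H_{\mathit{lin}}$, our results give exponent $4$ for proper learners, but only place the improper exponent in $[2,8/3]$.

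\paragraph{Finer bounds.} Our upper bound holds for every $\alpha$, while our lower bounds treat $\alpha$ as a constant. We have not determined the joint dependence on $\alpha$ and the tolerances, or which logarithmic factors are necessary.

\paragraph{Other losses.} The exponent $8/3$ comes from the fact that moving a prediction by $\theta$ changes the absolute loss in proportion to $\theta$. It would be interesting to know the optimal exponent for the squared loss.

\end{document}
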